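# Obstacles that avoid the corners of a complementarity set in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

We ask for which obstacles in $H_0^1(\Omega)$ the limiting and the Fréchet normal cone of the complementarity set agree for every control in $L^p(\Omega)$, $2\le p<\infty$. Equivalently, the control-to-state map is continuously differentiable. For obstacles of Hölder–Zygmund order $2-2/p$, this happens if and only if no $W^{2,p}$ function touches the obstacle from above on a set of positive capacity. In dimension $d\ge3$, such obstacles exist in $C^{1,\alpha}$ exactly for $\alpha\le 1-2/p$. In the plane, there are none at this exponent. For controls in $L^2(\Omega)$, a Baire-generic obstacle in $C_0^1(\Omega)$ has the property if $d\ge3$, and no Lipschitz obstacle has it if $d=2$.

**Keywords:** limiting normal cone, strict complementarity, capacity, obstacle problem

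**MSC:** 49J53, 49K21, 35J86, 31B15

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be non-empty, open and bounded, and consider the complementarity set

$$\mathbb K:=\{(v,\lambda)\in H_0^1(\Omega)\times H^{-1}(\Omega): v\ge0,\ \lambda\le0,\ \langle\lambda,v\rangle=0\}.$$

We call a point of $\mathbb K$ a *corner* if the limiting normal cone $\mathcal N_{\mathbb K}$ differs there from the Fréchet normal cone $\widehat{\mathcal N}_{\mathbb K}$. By [Harder, Wachsmuth, 2017, Theorem 4.9], the limiting normal cone can be very large at a corner. At $(0,0)$ it is dense in the whole space.

This matters in optimal control. For an obstacle $\psi\in H_0^1(\Omega)$ and a control $u$, the solution $y=\mathcal S_\psi(u)$ of the obstacle problem is determined by

$$(y-\psi,\ \Delta y+u)\in\mathbb K. \tag{1.1}$$

If a local minimizer of

$$\text{Minimize}\quad J(\mathcal S_\psi(u),u)\quad\text{such that}\quad u\in U_{\rm ad}\subset L^p(\Omega) \tag{1.2}$$

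produces a corner in (1.1), then optimality conditions based on $\mathcal N_{\mathbb K}$ may carry little information.

We ask whether the controls have to reach a corner at all. Call $\psi$ *$p$-smoothing* if the point (1.1) is not a corner for any $u\in L^p(\Omega)$. This is equivalent to continuous Fréchet differentiability of $\mathcal S_\psi:L^p(\Omega)\to H_0^1(\Omega)$. There is no finite-dimensional analogue, because there the solution map is piecewise affine without being affine. Moreover, if $\Delta\psi\in L^p(\Omega)$, the control $u=-\Delta\psi$ reaches the corner $(0,0)$. So which obstacles are smoothing, and how regular can they be?

For $2\le p<\infty$ we obtain the following answers.

* An obstacle of Hölder–Zygmund order $2-2/p$ is $p$-smoothing if and only if no $W^{2,p}$ function touches it from above, even locally, on a set of positive capacity (Theorem 3.3). For $p=2$ this covers all Lipschitz obstacles. The criterion does not involve the variational inequality.
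* If $d\ge3$ and $\alpha\in[0,1]$, then $p$-smoothing obstacles of class $C^{1,\alpha}$ exist if and only if $\alpha\le1-2/p$. The $2$-smoothing obstacles form a dense $G_\delta$ in $C_0^1(\Omega)$. See Theorems 4.1, 4.3 and 5.1.
* If $d=2$, no Lipschitz obstacle is $2$-smoothing, although some obstacle in the Zygmund class is. For $p>2$, no obstacle of class $C^{1,\alpha}$ with $\alpha>(p-2)/(p+2)$ is $p$-smoothing. See Theorems 4.3, 5.2 and 5.4.

Thus the critical class $C^{1,1-2/p}$ contains a $p$-smoothing obstacle exactly when $d\ge3$.

The closest earlier results concern a fixed, arbitrary obstacle. [Mignot, 1976] proved that the solution map is directionally differentiable, and Gâteaux differentiable on a dense set. [Rauls, Wachsmuth, 2020] describe its points of differentiability and its generalized derivatives, and [Christof, Wachsmuth, 2023] prove Newton differentiability from $L^p(\Omega)$ to $H_0^1(\Omega)$. Strong stationarity under control constraints is proved in [Wachsmuth, 2014] under assumptions on the bounds, and it can fail without them. The generic regularity theory of [Figalli, Ros-Oton, Serra, 2020] treats almost every member of a monotone family of solutions, whereas our question concerns all controls at once. We know of no published characterization of smoothing obstacles and no published bound on their optimal regularity.

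The case $p=2$ is guided by the theory of radial variation. Lemma A.3 is a version of the theorem of [Beurling, 1940] that finite energy gives finite radial variation quasi-everywhere. The difference between $d=2$ and $d\ge3$ parallels that between the scalar theorem of [Bourgain, 1993] and the vector-valued example of [Jones, 1979]. We use none of these results, but we borrow the idea of orthogonal increments from [Nash, 1954] and logarithmic test functions from [Moser, 1961].

Section 2 relates corners to differentiability. The characterization is proved in Section 3. Section 4 constructs smoothing obstacles, and Section 5 contains the non-existence results. Three auxiliary estimates are collected in Appendix A.

## 2. Preliminaries

Throughout, $2\le p<\infty$ and

$$p':=\frac p{p-1},\qquad \beta:=1-\frac2p,\qquad s:=1+\beta=\frac2{p'}.$$

We equip $H_0^1(\Omega)$ with the inner product $(v,w):=\int\nabla v\cdot\nabla w\,dx$ and put $G:=(-\Delta)^{-1}$. The mean of $w$ over $B$ is $\operatorname{avg}(B,w)$. We set $C^{1,0}:=C^1$, and $C_0^1(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in the $C^1$ norm.

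For $t\in[1,2]$, a continuous function $\psi$ belongs to the Hölder–Zygmund class $\Lambda^t_{\rm loc}(\Omega)$ if for each ball $B\Subset\Omega$ there is $L$ such that

$$\inf_{\ell\text{ affine}}\ \sup_{B_r(x)}|\psi-\ell|\le Lr^t\qquad\text{whenever }B_r(x)\subset B. \tag{2.1}$$

This class contains $C^{1,t-1}$. For $t=1$ it is the Zygmund class, which contains the locally Lipschitz functions. Its members are locally Hölder continuous with every exponent below one.

### 2.1. Facts from capacity theory

Sets of $H^1$-capacity zero are called *polar*, and "q.e." means outside a polar set. Sobolev functions are identified with their quasi-continuous representatives. A non-negative $\sigma\in H^{-1}(\Omega)$ is a Radon measure that vanishes on polar sets, and $\langle\sigma,w\rangle=\int w\,d\sigma$. We use the following classical facts, see [Adams, Hedberg, 1996; Evans, Gariepy, 1992; Landkof, 1972].

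* **(P1)** Quasi-every point is a Lebesgue point of a given $w\in H^1_{\rm loc}$.
* **(P2)** If $f\in L^2(\mathbb R^d)$ has compact support, then $\int|x-\xi|^{1-d}|f(\xi)|\,d\xi<\infty$ q.e.
* **(P3)** If $d\ge3$ and $f\in L^1_{\rm loc}$, then $r^{2-d}\int_{B_r(x)}|f|\,d\xi\to0$ q.e. as $r\to0$.
* **(P4)** Affine subspaces of codimension two are polar. Compact sets of Hausdorff dimension larger than $d-2$ are not.
* **(P5)** If a compactly supported probability measure $\mu$ on $\mathbb R^2$ has finite logarithmic energy, then its support is not polar and $\log|\cdot|*\mu\in H^1_{\rm loc}$.

### 2.2. Corners and normal cones

For $(v,\lambda)\in\mathbb K$ we define the closed subspaces

$$X^-:=\{w\in H_0^1(\Omega):w=0\text{ q.e. on }\{v=0\}\},\qquad X^+:=\{w\in H_0^1(\Omega):\langle\lambda,|w|\rangle=0\}.$$

The critical cone $\mathcal K=\{w\in X^+:w\ge0\text{ q.e. on }\{v=0\}\}$ lies between them. The limiting normal cone consists of the weak limits of Fréchet normals at points of $\mathbb K$ that converge strongly to $(v,\lambda)$. From [Harder, Wachsmuth, 2017, (2.4) and (2.9)] we take

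$$\mathcal K^\circ\times\mathcal K=\widehat{\mathcal N}_{\mathbb K}(v,\lambda)\subset\mathcal N_{\mathbb K}(v,\lambda)\subset(X^-)^\circ\times X^+, \tag{2.2}$$

where $^\circ$ denotes the polar cone.

**Lemma 2.1.** The following are equivalent: (i) $(v,\lambda)$ is not a corner; (ii) $\mathcal K$ is a subspace; (iii) $X^-=X^+$.

*Proof.* Assume (i) and let $w\in X^+$. Then $(v+|w|/n,\lambda)\in\mathbb K$, and $w$ belongs to the critical cone at this point. Hence $(0,w)\in\mathcal N_{\mathbb K}(v,\lambda)$, so that $w\in\mathcal K$. Thus $\mathcal K=X^+$.

Assume (ii) and let $w\in X^+$. Then $|w|\in\mathcal K$, hence $-|w|\in\mathcal K$, and therefore $w\in X^-$. Finally, (iii) implies (i) by (2.2). ∎

### 2.3. Differentiability and optimality systems

For $f\in H^{-1}(\Omega)$, let $X^\pm(f)$ and $\mathcal K(f)$ refer to the point $(\mathcal S_0(f),f+\Delta\mathcal S_0(f))$, which depends continuously on $f$. We have $\mathcal S_\psi(u)=\psi+\mathcal S_0(u+\Delta\psi)$. By [Mignot, 1976], the directional derivative $\mathcal S_0'(f;h)$ is the projection of $Gh$ onto $\mathcal K(f)$.

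**Lemma 2.2.**

(a) An obstacle $\psi\in H_0^1(\Omega)$ is $p$-smoothing if and only if $\mathcal S_\psi:L^p(\Omega)\to H_0^1(\Omega)$ is continuously Fréchet differentiable.

(b) The $p$-smoothing obstacles form a $G_\delta$ subset of $H_0^1(\Omega)$, which is invariant under addition of functions from $C_c^\infty(\Omega)$.

*Proof.* We first record two semicontinuity properties. Let $f_n\to f$, with associated points $(v_n,\lambda_n)\to(v,\lambda)$.

If $0\le w\in X^-(f)$, then $-w$ is tangent at $v$ to the cone of non-negative functions. Hence $w$ is a limit of functions $\tilde w$ with $0\le\tilde w\le tv$ for some $t>0$. The functions $\min(\tilde w,tv_n)\in X^-(f_n)$ converge to $\tilde w$. Splitting a general $w$ into $w^\pm$, we see that $f\mapsto\operatorname{dist}(z,X^-(f))$ is upper semicontinuous for every $z$.

If $w_n\in X^+(f_n)$ and $w_n\rightharpoonup w$, then $|w_n|\rightharpoonup|w|$, and so $w\in X^+(f)$. Hence $f\mapsto\operatorname{dist}(z,X^+(f))$ is lower semicontinuous.

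(a) If $\mathcal S_\psi$ is differentiable at $u$, the projection onto $\mathcal K(u+\Delta\psi)$ is linear on the dense subspace $G(L^p(\Omega))$. Thus this cone is a subspace, and Lemma 2.1 applies.

Conversely, let $\psi$ be $p$-smoothing. Then $\mathcal S_\psi$ has the Gâteaux derivative $\Pi_uG$, where $\Pi_u$ is the orthogonal projection onto $X^\pm(u+\Delta\psi)$. Let $u_n\to u$. Every weak cluster point of $\Pi_{u_n}z$ lies in the range of $\Pi_u$, and $\limsup\|z-\Pi_{u_n}z\|\le\|z-\Pi_uz\|$. Hence $\Pi_{u_n}z\to\Pi_uz$. Since $G:L^p(\Omega)\to H_0^1(\Omega)$ is compact, $\Pi_{u_n}G\to\Pi_uG$ in the operator norm.

(b) Let $\{z_i\}$ be dense in $H_0^1(\Omega)$. The sets

$$\Sigma_{i,m}:=\{f:\operatorname{dist}(z_i,X^-(f))-\operatorname{dist}(z_i,X^+(f))\ge1/m\}$$

are closed. An obstacle $\psi$ fails to be $p$-smoothing exactly if $\Delta\psi\in\Sigma_{i,m}+\{u:\|u\|_{L^p}\le m\}$ for some $i,m$. These sums are closed, because the second summand is compact in $H^{-1}(\Omega)$. The invariance follows from $\Delta C_c^\infty(\Omega)\subset L^p(\Omega)$. ∎

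Suppose that $\psi$ is $p$-smoothing, $J$ is Fréchet differentiable and $U_{\rm ad}$ is convex. At a local minimizer $\bar u$ of (1.2) with state $\bar y$, put $q:=-\Pi_{\bar u}GJ_y$ and $\nu:=\Delta q-J_y$. The chain rule gives

$$\langle J_u-q,u-\bar u\rangle\ge0\quad\forall u\in U_{\rm ad},\qquad(\nu,-q)\in\widehat{\mathcal N}_{\mathbb K}(\bar y-\psi,\Delta\bar y+\bar u).$$

Thus all local minimizers are strongly stationary, for all such $J$ and $U_{\rm ad}$.

## 3. Characterization by contact sets

Let $\psi$ be continuous on $\Omega$. A compact set $E\subset\Omega$ is a *$p$-contact set* of $\psi$ if there are an open set $U$ with $E\subset U\subset\Omega$ and a function $z\in W^{2,p}_{\rm loc}(U)$ such that

$$z\ge\psi\ \text{ a.e. on }U,\qquad z=\psi\ \text{ q.e. on }E.$$

**Lemma 3.1.** If $\psi\in H_0^1(\Omega)\cap C(\Omega)$ has a non-polar $p$-contact set, then $\psi$ is not $p$-smoothing.

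*Proof.* We may assume $U\Subset\Omega$. Choose $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge\psi+1$ on $U$, and let $y_1:=\mathcal S_\psi(-\Delta\zeta)$, with multiplier $\lambda=\Delta(y_1-\zeta)\le0$. The maximum principle gives $y_1\ge\zeta$. Hence $\lambda$ vanishes on $U$, and $y_1$ is smooth there.

Take $\eta\in C_c^\infty(U)$ with $0\le\eta\le1$ and $\eta=1$ near $E$. Put $y:=y_1+\eta(z-y_1)$. Then $(y-\psi,\lambda)\in\mathbb K$ and $u:=\lambda-\Delta y\in L^p(\Omega)$. At this point, $\eta\in X^+\setminus X^-$. ∎

For the converse we have to remove the multiplier, which may be a singular measure whose support accumulates at every biactive point. We do so by duality. The required estimate is the place where the exponent $s=2/p'$ enters.

**Lemma 3.2.** Let $\psi\in H_0^1(\Omega)\cap\Lambda^s_{\rm loc}(\Omega)$, $u\in L^p(\Omega)$, $y=\mathcal S_\psi(u)$ and $\sigma:=-\Delta y-u\ge0$. For each ball $D\Subset\Omega$ there is $C$ such that

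$$\int_{D'}h\varphi^2\,d\sigma\le C\int_{D'}\big(|\nabla\varphi|^2+1+h^{p'}+|u|^p\big)\,dx$$

for all balls $D'\subset D$, all non-negative superharmonic $h\in H^1(D')$, and all $\varphi\in H_0^1(D')$ with $|\varphi|\le1$.

*Proof.* Let $\Psi(x,r)$ be the mollification of $\psi$ at scale $r$, and let $L,r_0>0$ be as in Lemma A.1. Replacing $h$ by $\min(h,n)+r_0^{-s}$ and using monotone convergence, we may assume that $h$ is bounded and that $r:=h^{-1/s}\le r_0$. Put $g:=|\nabla h|/h$, so that $|\nabla r|=rg/s$. Testing $-\Delta h\ge0$ with $\varphi^2/h$ yields

$$\int\varphi^2g^2\,dx\le4\int|\nabla\varphi|^2\,dx. \tag{3.1}$$

We mollify the obstacle at the variable scale $r(x)$ and define

$$Y(x):=y(x)-\Psi(x,r(x))+2Lr(x)^s.$$

Since $y\ge\psi$ q.e., with equality $\sigma$-a.e., Lemma A.1 gives

$$Y\ge L/h\ \text{ q.e.},\qquad Y\le3L/h\ \ \sigma\text{-a.e.} \tag{3.2}$$

We have $\nabla y=\nabla Y+a+c$ with

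$$a:=(\nabla_x\Psi)(\cdot,r),\qquad c:=\big(\partial_r\Psi(\cdot,r)-2Lsr^{s-1}\big)\nabla r.$$

The field $a$ belongs to $H^1(D')^d$. By Lemma A.1, (3.2) and $r^{-2}=h^{p'}$,

$$|c|\le CYg,\qquad|\operatorname{div}a|\le C(r^{s-2}+r^{s-1}g)\le CY(h^{p'}+g^2).$$

Now test $-\Delta y=u+\sigma$ with $\varphi^2/Y\in H_0^1(D')$. This gives

$$\int\frac{\varphi^2}Y\,d\sigma=\int\Big(\frac{\varphi\nabla Y}Y+\frac{\varphi c}Y\Big)\cdot\Big(2\nabla\varphi-\frac{\varphi\nabla Y}Y\Big)dx-\int(\operatorname{div}a+u)\frac{\varphi^2}Y\,dx.$$

By the inequality $A\cdot B\le\frac14|A+B|^2$, the first integrand on the right is at most $C(|\nabla\varphi|^2+\varphi^2g^2)$. The second one is bounded in modulus by $C(h^{p'}+\varphi^2g^2+|u|h)$. The claim follows from (3.1), (3.2) and Young's inequality. ∎

**Theorem 3.3.** An obstacle $\psi\in H_0^1(\Omega)\cap\Lambda^{2-2/p}_{\rm loc}(\Omega)$ is $p$-smoothing if and only if all its $p$-contact sets are polar.

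*Proof.* In view of Lemma 3.1, suppose that $u\in L^p(\Omega)$ produces a corner, and let $y,\sigma$ be as in Lemma 3.2. Choose $w\in X^+\setminus X^-$. Passing to $\min(|w|,1)$, we may assume $0\le w\le1$. Then $w=0$ holds $\sigma$-a.e., and $\{y=\psi,\ w>0\}$ is not polar.

**Step 1** (Choice of $E$). Extend $w$ by zero and consider the closed sets

$$F_m:=\{x:\operatorname{avg}(B_{|\xi|/4}(x+\xi),w)\ge1/m\ \text{ for all }0<|\xi|\le1/m\}.$$

Each Lebesgue point with $w(x)>0$ lies in some $F_m$. By (P1), there is $m$ such that $F_m\cap\{y=\psi\}$ is not polar. By quasi-continuity of $y$, this set has a non-polar compact subset $E$. Shrinking $E$, we may assume

$$E\subset B_R(x_0),\qquad 3R\le1/m,\qquad D:=B_{4R}(x_0)\Subset\Omega.$$

Again by (P1), $w\ge1/m$ q.e. on $E$, so that $\sigma(E)=0$. Put $B:=B_{2R}(x_0)$.

**Step 2** (An estimate for superharmonic functions). We claim that there is $M$ such that

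$$\int_Bh\,d\sigma\le M\|h\|_{L^{p'}(\Omega)} \tag{3.3}$$

for all $h\in H_0^1(\Omega)$ that are superharmonic in $\Omega\setminus E$.

By Whitney's covering argument there are points $x_i\in B\setminus E$, with $\rho_i:=\operatorname{dist}(x_i,E)<3R$, such that the balls $D_i:=B_{\rho_i/4}(x_i)$ have the following properties: the balls $\frac12D_i$ cover $B\setminus E$, and the balls $2D_i\subset D\setminus E$ have bounded overlap. Since $E\subset F_m$, we have $w_i:=\operatorname{avg}(D_i,w)\ge1/m$.

The function $h^-$ is subharmonic in $2D_i$. Hence $c_i:=\operatorname{ess\,sup}_{D_i}h^-$ satisfies

$$c_i^{p'}\operatorname{vol}(D_i)\le C\int_{2D_i}|h|^{p'}dx.$$

Take $\eta_i\in C_c^\infty(D_i)$ with $0\le\eta_i\le1$, $\eta_i=1$ on $\frac12D_i$ and $|\nabla\eta_i|\le C/\rho_i$. We apply Lemma 3.2 on $D_i$ to $h+c_i$ and $\varphi:=\eta_i(w-w_i)$. On $\frac12D_i$ we have $\varphi^2\ge m^{-2}$ $\sigma$-a.e. Together with Poincaré's inequality, this gives

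$$\int_{\frac12D_i}h^+d\sigma\le C\int_{2D_i}\big(|\nabla w|^2+1+|h|^{p'}+|u|^p\big)\,dx.$$

Summation yields $\int_Bh^+d\sigma\le C(1+\|h\|_{L^{p'}}^{p'})$ with $C$ independent of $h$. Now (3.3) follows by scaling $h$.

**Step 3** (Removal of the multiplier). The restriction $\sigma_B$ of $\sigma$ to $B$ belongs to $H^{-1}(\Omega)$. Let

$$\mathcal C:=\{v\in H_0^1(\Omega):v\ge0,\ v=0\text{ q.e. on }E\}.$$

The set $\mathcal C-\{Gf:\|f\|_{L^p}\le M\}$ is closed and convex. If it did not contain $-G\sigma_B$, separation would give $h\in H_0^1(\Omega)$ with

$$(h,v)\ge0\quad\forall v\in\mathcal C,\qquad\int_Bh\,d\sigma>M\|h\|_{L^{p'}}.$$

Such an $h$ is superharmonic in $\Omega\setminus E$, which contradicts (3.3).

Hence $v:=Gf-G\sigma_B\in\mathcal C$ for some $f\in L^p(\Omega)$. The function $z:=y+v$ satisfies $z\ge\psi$, with equality q.e. on $E$, and $-\Delta z=u+f$ in $B$. By elliptic regularity, $z\in W^{2,p}_{\rm loc}(B)$. Thus $E$ is a non-polar $p$-contact set. ∎

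## 4. Smoothing obstacles of critical regularity

Fix a function $\vartheta$ that is positive on $\Omega$ and is the sum of a series of non-negative functions from $C_c^\infty(\Omega)$ converging in every $C^k(\mathbb R^d)$. We construct functions $\psi$ on $\mathbb R^d$ and use $\vartheta\psi$ as the obstacle. The functions $\psi$ and $\vartheta\psi$ have the same contact sets in $\Omega$, and multiplication by $\vartheta$ preserves $C^{1,\alpha}$ and the Zygmund class. Moreover, $\vartheta\psi\in H_0^1(\Omega)$ if $\psi\in H^1_{\rm loc}(\mathbb R^d)$, and $\vartheta\psi\in C_0^1(\Omega)$ if $\psi\in C^1(\mathbb R^d)$.

In this section, capacities are taken relative to a large ball containing $\bar\Omega$. This does not change the polar subsets of $\Omega$.

### 4.1. The case $p>2$

Here an explicit series of Takagi–Weierstrass type suffices. Let $\omega\in C^1(\mathbb R)$ be $1$-periodic with $\omega''=1$ on $(0,\frac12)$ and $\omega''=-1$ on $(\frac12,1)$. Fix an integer $b>13^d$ with $b^{1-\beta}\ge3$, and set

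$$g(t):=\sum_{j=0}^\infty b^{-js}\omega(b^jt),\qquad\psi(x):=\sum_{i=1}^dg(x_i). \tag{4.1}$$

Since $0<\beta<1$, we have

$$|g'(t+\tau)-g'(t)|\le C\sum_jb^{-j\beta}\min(1,b^j|\tau|)\le C|\tau|^\beta,$$

so that $\psi\in C^{1,\beta}$.

**Theorem 4.1.** Let $d\ge3$ and $2<p<\infty$. With $\psi$ from (4.1), the obstacle $\vartheta\psi\in C^{1,1-2/p}$ is $p$-smoothing.

*Proof.* Let $E$ be a $p$-contact set of $\psi$. By Theorem 3.3 we have to show that $E$ is polar. By Lemma A.2 it suffices to treat a set $F\subset E$ for which

$$\psi(x+\xi)\le\psi(x)+\nabla\psi(x)\cdot\xi+\varepsilon|\xi|^s,\qquad|\nabla\psi(x)-\nabla\psi(x')|\le\varepsilon|x-x'|^\beta \tag{4.2}$$

whenever $x,x'\in F$ and $|\xi|,|x-x'|\le r_F$. Here $r_F>0$, and we take $\varepsilon:=1/(4bd)$.

Let $k$ be large, and let $g_k$ be the sum of the terms with $j\le k$ in (4.1). Put $\kappa:=b^{k(1-\beta)}$ and $\tau:=b^{-k-1}$, so that $\kappa\tau=b^{-k\beta-1}$. We have $\frac12\kappa\le|g_k''|\le\frac32\kappa$ a.e., and $g_k''$ has constant sign on each interval of the grid $\frac12b^{-k}\mathbb Z$.

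The remainder $g-g_k$ is $\tau$-periodic. Therefore (4.2) with $\xi=\pm\tau e_i$ and Taylor's formula give

$$|g_k'(x_i)-\partial_i\psi(x)|\le\tfrac34\kappa\tau+\varepsilon\tau^\beta\le\kappa\tau\qquad\forall x\in F.$$

If $x,x'\in F$ lie in the same closed cube of the grid $\frac12b^{-k}\mathbb Z^d$, then also $|\nabla\psi(x)-\nabla\psi(x')|\le\kappa\tau$. Hence $|g_k'(x_i)-g_k'(x_i')|\le3\kappa\tau$, and so $|x_i-x_i'|\le6\tau$.

Thus the part of $F$ in a cube of generation $k$ is covered by $13^d$ cubes of generation $k+1$. A cube of side $r$ has capacity at most $Cr^{d-2}$. Consequently,

$$\operatorname{cap}(F)\le C_F(13^db^{2-d})^k\to0.\qquad∎$$

### 4.2. The case $p=2$

For $p=2$ we use many small convex bends, whose sum no $H^2$ function can follow. A *chain* is a sequence of unit vectors $n_k$ and lengths $t_k^\pm>0$ with $\max_\pm t_{k+1}^\pm\le\frac12\min_\pm t_k^\pm$. The $k$-th *bend* of a function $z$ at $x$ is

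$$\Gamma_k(z,x):=\sum_\pm\frac{\operatorname{avg}\big(B_{t_k^\pm/10}(x\pm t_k^\pm n_k),z\big)-z(x)}{t_k^\pm}.$$

It is linear in $z$ and vanishes for affine $z$.

Let $\Phi(\xi):=\operatorname{dist}(\xi_1,\mathbb Z)^2+\operatorname{dist}(\xi_2,\mathbb Z)^2$ on $\mathbb R^2$, so that $0\le\Phi\le\frac12$ and $|\nabla\Phi|\le\sqrt2$. We define $\psi_k=\phi_1+\dots+\phi_k$ recursively, starting from $\psi_0=0$ and $a_0=\delta_0=1$.

In step $k$ we are free to prescribe a smooth function $\chi_k:\mathbb R^d\to[0,1]$, supported in a fixed ball, and a matrix $P_k\in\mathbb R^{2\times d}$ with orthonormal rows. Both may depend on the earlier steps. Choose $\delta_k>0$ with

$$\delta_k\le2^{-k}a_{k-1}\delta_{k-1},\qquad\delta_k\big(\|\nabla\chi_k\|_\infty+\|D^2\psi_{k-1}\|_\infty\big)\le2^{-k}. \tag{4.3}$$

Next, choose $a_k\in(0,\frac12)$ such that

$$Z_k:=\{x\in\bar\Omega:\text{both components of }P_kx/\delta_k\text{ have distance}\le a_k\text{ from }\tfrac12+\mathbb Z\}$$

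has capacity at most $2^{-k}$. This is possible by (P4), since these compact sets decrease to a polar set as $a_k\downarrow0$. Finally, let $\Phi_k$ be a mollification of $\Phi$ with $|\Phi_k-\Phi|\le a_k/100$, and put

$$\phi_k(x):=\delta_k\chi_k(x)\Phi_k(P_kx/\delta_k),\qquad\psi:=\sum_{k\ge1}\phi_k.$$

By (4.3), $0\le\psi-\psi_k\le\delta_{k+1}$, and

$$|\nabla\phi_k-V_k|\le2^{-k},\qquad V_k:=\chi_kP_k^\top(\nabla\Phi_k)(P_k\cdot/\delta_k),\qquad|V_k|\le\sqrt2\,\chi_k. \tag{4.4}$$

**Lemma 4.2.** If $\sum_k\chi_k=\infty$ on $\Omega$, then every $2$-contact set of $\psi$ is polar.

*Proof.* Quasi-every $x\in\Omega$ lies in only finitely many $Z_k$. If $x\notin Z_k$, some component $\xi_i$ of $P_kx/\delta_k$ has distance larger than $a_k$ from $\frac12+\mathbb Z$. Let $n_k$ be the $i$-th row of $P_k$, and let $t_k^\pm/\delta_k\in(a_k,1)$ be the distances from $\xi_i$ to its right and left neighbours in $\frac12+\mathbb Z$. For large $k$ this defines a chain.

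Without the averaging, the $k$-th bend of $\delta_k\Phi(P_k\cdot/\delta_k)$ at $x$ equals $1$. Indeed, for $|t|<\frac12$,

$$\frac{1/4-t^2}{1/2-t}+\frac{1/4-t^2}{1/2+t}=1.$$

Averaging changes this value by at most $2\sqrt2/10$, and passing to $\Phi_k$ changes it by at most $4/100$. By (4.3), the variation of $\chi_k$, the smooth part $\psi_{k-1}$ and the tail $\psi-\psi_k$ each contribute at most $C2^{-k}$ in modulus. Hence

$$\Gamma_k(\psi,x)\ge\tfrac12\chi_k(x)-C2^{-k},$$

and the bends of $\psi$ at $x$ have infinite sum.

Let $E$ be a $2$-contact set with touching function $z$. After a cut-off away from $E$, we may assume that $z\in H^2(\mathbb R^d)$ has compact support. For q.e. $x\in E$ and large $k$, we have $\Gamma_k(z,x)\ge\Gamma_k(\psi,x)$. By Lemma A.3, $E$ is polar. ∎

**Theorem 4.3.**

(a) If $d\ge3$, the $2$-smoothing obstacles form a dense $G_\delta$ subset of $C_0^1(\Omega)$.

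(b) If $d=2$, there is a $2$-smoothing obstacle in $H_0^1(\Omega)\cap\Lambda^1_{\rm loc}(\Omega)$.

*Proof.* (a) We arrange that $\sum\chi_k$ diverges while $\sum V_k$ converges uniformly. The construction proceeds in stages $m=1,2,\dots$. Stage $m$ consists of $4^m$ rounds, each with finitely many steps, and uses $\varepsilon:=4^{-m}$.

At the start of a round, let $W$ be the sum of the fields $V_k$ constructed so far in the current stage. Cover $\bar\Omega$ by finitely many small balls on which $W$ oscillates by at most $\varepsilon$. We perform one step for each ball. Choose the functions $\chi_k$ of this round with supports in the respective balls, such that their sum is at most $\varepsilon$ everywhere and equals $\varepsilon$ on $\bar\Omega$. Since $d\ge3$, we can choose $P_k$ such that $P_kW$ vanishes at the centre of the ball. Then $|W\cdot V_k|\le\sqrt2\,\varepsilon\chi_k$. Every partial sum over this round therefore satisfies

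$$\Big|W+\sum V_k\Big|^2\le|W|^2+2\sqrt2\,\varepsilon^2+2\varepsilon^2\le|W|^2+5\varepsilon^2.$$

Thus all partial sums within stage $m$ are bounded by $\sqrt5\cdot2^{-m}$. By (4.4), $\psi\in C^1(\mathbb R^d)$.

On the other hand, each stage adds $1$ to $\sum\chi_k$ on $\Omega$. By Lemma 4.2 and Theorem 3.3, $\vartheta\psi$ is $2$-smoothing. Since $\vartheta\psi+C_c^\infty(\Omega)$ is dense in $C_0^1(\Omega)$, Lemma 2.2 (b) gives the claim.

(b) Take $P_k=I$ and $\chi_k=\chi/k$, where $\chi$ is a fixed cut-off function equal to one on $\Omega$. By (4.3) and (4.4),

$$\|\nabla\psi_k\|_{L^2}^2-\|\nabla\psi_{k-1}\|_{L^2}^2=\|\nabla\phi_k\|_{L^2}^2-2\int\phi_k\Delta\psi_{k-1}\,dx\le Ck^{-2}.$$

Hence $\psi\in H^1(\mathbb R^2)$.

Consider a ball of radius $r\in(\delta_{k+1},\delta_k]$, $k\ge1$. On this ball, $\psi_{k-1}$ differs from an affine function by at most $r$, the oscillation of $\phi_k$ is at most $Cr$, and $|\psi-\psi_k|\le r$. For $r>\delta_1$ we have $|\psi|\le r$. Thus (2.1) holds with $t=1$. Lemma 4.2 and Theorem 3.3 show that $\vartheta\psi$ is $2$-smoothing. ∎

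## 5. Obstacles that must meet a corner

In this section, $\psi\in H_0^1(\Omega)\cap C(\Omega)$. By Lemma 3.1, it suffices in each case to find a non-polar contact set.

### 5.1. Above the critical exponent

**Theorem 5.1.** If $\psi$ is of class $C^{1,\alpha}$ on some ball in $\Omega$, with $1-2/p<\alpha\le1$, then $\psi$ is not $p$-smoothing.

*Proof.* Choose $\kappa\in(1,2)$ with $\kappa>(1-\alpha)p$, and a self-similar Cantor set $E_1\subset\mathbb R$ of dimension $2-\kappa$. Place a scaled copy $E$ of $E_1\times\{0\}\times[0,1]^{d-2}$ in the ball. By (P4), $E$ is not polar. Its $r$-neighbourhood has volume at most $Cr^\kappa$ for $r\le1$.

Let $\rho$ be a regularized distance to $E$, see [Stein, 1970, Chapter VI]. It is smooth off $E$, comparable to $\operatorname{dist}(\cdot,E)$, and satisfies $|\nabla\rho|+\rho|D^2\rho|\le C$. Use Lemma A.1 with $t=1+\alpha$, and define near $E$

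$$z:=\Psi(\cdot,\rho)+L\rho^{1+\alpha}\ \text{ off }E,\qquad z:=\psi\ \text{ on }E.$$

Then $z$ is continuous and $z\ge\psi$. Off $E$, its gradient is bounded and $|D^2z|\le C\rho^{\alpha-1}$, which is $p$-integrable by the choice of $\kappa$. Since $\mathcal H^{d-1}(E)=0$, almost every line parallel to a coordinate axis misses $E$. Hence $z\in W^{2,p}$ near $E$. ∎

### 5.2. Lipschitz obstacles in the plane

Here we obtain the contact set as the support of a fixed point for an odd kernel.

**Theorem 5.2.** Let $d=2$. If $\psi$ is Lipschitz continuous on some disc in $\Omega$, then $\psi$ is not $2$-smoothing.

*Proof.* We may assume that the disc is $D=\overline{B_R(0)}$ with $R\le\frac14$. The kernel $k(x):=-x_1\log|x|$ is continuous and odd, and

$$\partial_1k\ge-\log|x|-1,\qquad\Delta k=-2\,\partial_1\log|x|. \tag{5.1}$$

For a probability measure $\mu$ on $D$, put $f_\mu:=k*\mu+M|x|^2-\psi$. We fix $M$ so large that, for every $\mu$, all minimizers of $f_\mu$ on $D$ lie in $B_{R/2}(0)$.

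The map $\mu\mapsto f_\mu$ is continuous from the weak-$*$ topology to $C(D)$. Assign to $\mu$ the set of probability measures supported on the minimizers of $f_\mu$. This correspondence has non-empty convex values and closed graph. By the Kakutani–Fan–Glicksberg theorem [Glicksberg, 1952], it has a fixed point $\mu$. Let $E:=\operatorname{supp}\mu$.

Let $L$ be a Lipschitz constant of $M|x|^2-\psi$ on $D$. For $x\in E$ and $0<h<R/2$, the inequality $f_\mu(x)\le f_\mu(x-he_1)$ gives

$$(k*\mu)(x)-(k*\mu)(x-he_1)\le Lh.$$

We integrate with respect to $\mu$. Since $k$ is odd, the first term has integral zero, and symmetrizing the second term gives

$$\iint\frac{k(x-\xi+he_1)-k(x-\xi-he_1)}{2h}\,d\mu(\xi)\,d\mu(x)\le L.$$

By (5.1), the integrand is at least $-\log(|x-\xi|+h)-1$. Letting $h\downarrow0$, we find

$$\iint\log\frac1{|x-\xi|}\,d\mu(\xi)\,d\mu(x)\le L+1.$$

By (P5) and (5.1), $E$ is not polar and $\Delta(k*\mu)\in L^2_{\rm loc}$. Hence the continuous function $z:=k*\mu+M|x|^2-\min_Df_\mu$ belongs to $H^2_{\rm loc}$. It satisfies $z\ge\psi$ on $D$, with equality on $E$. ∎

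### 5.3. The plane with $p>2$

Let $d=2$, $p>2$ and $\frac{p-2}{p+2}<\alpha<\beta$. The lower bound on $\alpha$ is equivalent to $(\beta/\alpha-\beta)/(1-\beta)<2$. We can therefore fix $\gamma\in(\beta,1)$ and $\theta$ with

$$1<\theta_0:=\frac{\gamma/\alpha-\beta}{1-\beta}<\theta<2.$$

The next lemma splits one contact point into two.

**Lemma 5.3.** For every $L$ there is $r_*\in(0,\frac12)$ such that the following holds for $r\le r_*$. Let $f\ge0$ on $\overline{B_r(0)}$ with $f(0)=0$, and let $\nabla f$ be $\alpha$-Hölder continuous with constant $L$. Then there is $\phi\in C_c^\infty(B_r(0))$ with $\|D^2\phi\|_{L^p}\le Cr^{\gamma-\beta}$ such that $f+\phi$ is non-negative and has two zeros in $\overline{B_{r/4}(0)}$ at distance at least $3r^\theta$. The constant $C$ depends only on $p$.

*Proof.* For $0\le t\le T:=r^\gamma/8$, let $x(t)$ be a minimizer on $\overline{B_r(0)}$ of

$$f_t(x):=f(x)+r^{\gamma-1}|x|^2-tx_1,$$

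with minimal value $m(t)\le0$. Since $f\ge0$, we have $|x(t)|\le r/8$, $x(0)=0$ and $|m(t)|\le r^{1+\gamma}$. From $\nabla f_0(0)=0$ and $\nabla f_0(x(T))=Te_1$ we obtain

$$|x(T)|\ge\delta:=\big(T/(L+2)\big)^{1/\alpha}.$$

Divide $[0,T]$ into $N:=\lceil(r/\delta)^{\beta/(1-\beta)}\rceil$ equal intervals. One of them has endpoints $t,t'$ with $\rho:=|x(t)-x(t')|\ge\delta/N$. Minimality of $x(t')$ for $f_{t'}$ gives

$$f_t(x(t'))-m(t)\le\rho T/N.$$

Let $\eta$ be a standard cut-off function for $B_r(0)$ that equals one on $B_{r/2}(0)$, and put $\phi_1:=\eta\,(r^{\gamma-1}|x|^2-tx_1-m(t))$. Then $\|D^2\phi_1\|_{L^p}\le Cr^{\gamma-\beta}$. The function

$$f+\phi_1=(1-\eta)f+\eta\,(f_t-m(t))$$

is non-negative and vanishes at $x(t)$.

Next, let $\zeta\ge0$ be a standard bump function supported in $\overline{B_{\rho/2}(x(t'))}$ with $\zeta(x(t'))=1$. Let $c\ge0$ be maximal with $f+\phi_1-c\zeta\ge0$. Then $c\le\rho T/N$. By compactness, $f+\phi_1-c\zeta$ has a zero in $\operatorname{supp}\zeta$. Moreover,

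$$\|D^2(c\zeta)\|_{L^p}\le C\frac TN\rho^{-\beta}\le CT\delta^{-\beta}N^{\beta-1}\le Cr^{\gamma-\beta}.$$

Put $\phi:=\phi_1-c\zeta$. The two zeros lie in $\overline{B_{r/4}(0)}$, and their distance is at least $\delta/(2N)\ge c_Lr^{\theta_0}$ with $c_L>0$. This exceeds $3r^\theta$ for small $r$. ∎

**Theorem 5.4.** Let $d=2$ and $2<p<\infty$. If $\psi$ is of class $C^{1,\alpha}$ on some disc in $\Omega$, with $\alpha>(p-2)/(p+2)$, then $\psi$ is not $p$-smoothing. This includes $\alpha=1-2/p$.

*Proof.* Decreasing $\alpha$, we may assume $\alpha<\beta$. A sufficiently steep paraboloid $z_0$ touches $\psi$ from above at an interior point $x_0$ of the disc. Let $L-1$ be an $\alpha$-Hölder constant of $\nabla(z_0-\psi)$. For a small $r_0\le r_*$, put $r_{n+1}:=r_n^\theta\le r_n/2$.

Starting from $B_{r_0}(x_0)$, we construct smooth functions $z_n\ge\psi$ and $2^n$ disjoint closed discs of radius $r_n$ centred at zeros of $z_n-\psi$. To obtain $z_{n+1}$, apply Lemma 5.3 to $z_n-\psi$ in each disc and add the corrections. Each disc then contains two new discs at distance at least $r_{n+1}$.

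The $W^{2,p}$ norms of all corrections sum to at most $C\sum_n2^nr_n^{\gamma-\beta}$, which tends to zero with $r_0$. By the embedding $W^{2,p}\hookrightarrow C^{1,\beta}$, the $\alpha$-Hölder constants of $\nabla(z_n-\psi)$ on $\overline{B_{r_0}(x_0)}$ stay below $L$ if $r_0$ is small. Hence the construction can be continued indefinitely.

The functions $z_n$ converge uniformly and in $W^{2,p}$ to some $z\ge\psi$. We have $z=\psi$ on the Cantor set $E$ defined by the discs. The probability measure that gives mass $2^{-n}$ to each disc of generation $n$ has logarithmic energy at most

$$\sum_{n\ge0}2^{-n-1}\log\frac1{r_{n+1}}=\log\frac1{r_0}\sum_{n\ge1}\Big(\frac\theta2\Big)^n<\infty.$$

By (P5), $E$ is not polar. ∎

## 6. Conclusion

At the critical regularity $2-2/p$, the contact sets of the obstacle decide whether some control in $L^p(\Omega)$ reaches a corner of $\mathbb K$. For $d\ge3$, the corners can be avoided by obstacles of class $C^{1,1-2/p}$, and by none with a larger Hölder exponent. In particular, for every $\alpha<1$ there is an obstacle of class $C^{1,\alpha}$ for which no bounded control reaches a corner. For $d=p=2$, the dividing line runs between the Zygmund and the Lipschitz class.

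For $d=2$ and $p>2$ we have not determined the best Hölder exponent. Theorem 5.4 shows that it is strictly smaller than in higher dimensions.

## A. Auxiliary results

**Lemma A.1.** Let $\psi\in\Lambda^t_{\rm loc}(U)$ for an open set $U$, and let $D\Subset U$ be a ball. Put $\Psi(x,r):=(\psi*\varrho_r)(x)$, where $\varrho_r$ is a standard even mollifier. There are $L,r_0>0$ such that

$$|\Psi-\psi|+r|\partial_r\Psi|+r^2|D^2_{(x,r)}\Psi|\le Lr^t\qquad\text{on }\bar D\times(0,r_0].$$

*Proof.* Given $(x,r)$, choose an affine $\ell$ with $|\psi-\ell|\le Cr^t$ on $B_{2r}(x)$. Mollification reproduces $\ell$, so that $\Psi-\ell=(\psi-\ell)*\varrho_r$. The derivatives of order $j$ of the kernel with respect to $(x,r)$ have $L^1$ norm at most $Cr^{-j}$. ∎

**Lemma A.2.** Let $d\ge3$, $p>2$, $\psi\in C^{1,\beta}$ and $\varepsilon>0$. Up to a polar set, every $p$-contact set $E$ of $\psi$ is a countable union of sets $F$ satisfying (4.2) for some $r_F>0$.

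*Proof.* Let $z$ be the touching function. By Poincaré's inequality and (P3), applied to $|D^2z|^p$, we have q.e.

$$\inf_{\ell\text{ affine}}\operatorname{avg}(B_r(x),|z-\ell|)\le Cr^2\operatorname{avg}(B_r(x),|D^2z|^p)^{1/p}=o(r^s).$$

The minimizing affine functions for $r$ and $r/2$ differ by $o(r^s)$ on $B_r(x)$. Since $s>1$, they converge along dyadic radii to an affine function $\ell_x$ with

$$\operatorname{avg}(B_r(x),|z-\ell_x|)=o(r^s). \tag{A.1}$$

By (P1), $\ell_x(x)=z(x)=\psi(x)$ for q.e. $x\in E$. Since $\psi\le z$, the mean of $(\psi-\ell_x)^+$ over $B_r(x)$ is $o(r^s)$. This forces $\nabla\ell_x=\nabla\psi(x)$. Hence $\psi-\ell_x$ has Lipschitz constant $Cr^{s-1}$ on $B_{2r}(x)$, and the bound on the mean improves to

$$\sup_{B_r(x)}(\psi-\ell_x)^+=o(r^s). \tag{A.2}$$

For $0<\varepsilon'\le\varepsilon$, let $F_m$ consist of those of these points for which the left-hand sides of (A.1) and (A.2) are at most $\varepsilon'r^s$ for all $r\le1/m$. These sets cover $E$ up to a polar set and satisfy the first inequality in (4.2). If $x,x'\in F_m$ have distance $r\le1/(2m)$, then $\operatorname{avg}(B_r(x),|\ell_x-\ell_{x'}|)\le C\varepsilon'r^s$. Thus $|\nabla\psi(x)-\nabla\psi(x')|\le C\varepsilon'r^\beta$, and it remains to take $\varepsilon'$ small. ∎

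**Lemma A.3.** Let $z\in H^2(\mathbb R^d)$ have compact support. Outside a polar set of points $x$, we have $\sum_k|\Gamma_k(z,x)|<\infty$ for every chain.

*Proof.* Let $N$ be the fundamental solution of $-\Delta$ and $f:=-\Delta z$. Then $z=N*f$ a.e. This identity also holds q.e. by (P1) and (P2), since the superharmonic functions $N*f^\pm$ are everywhere the limits of their ball means.

For $\rho:=|x-\xi|>0$ we claim that

$$|\Gamma_k(N(\cdot-\xi),x)|\le C\rho^{1-d}\min\Big\{1,\ \frac{\max_\pm t_k^\pm}\rho,\ \Big(\frac\rho{\min_\pm t_k^\pm}\Big)^{1/2}\Big\}. \tag{A.3}$$

By scaling, we may assume $\rho=1$. Consider one of the two quotients in $\Gamma_k$, with length $t$. If $t\le\frac14$, it equals $\pm\nabla N(x-\xi)\cdot n_k+O(t)$. If $t\ge\frac14$, its numerator is bounded by $C\log(2+t)$, so that the quotient is $O(t^{-1/2})$. This proves (A.3).

At most one $k$ satisfies $\min_\pm t_k^\pm\le\rho\le\max_\pm t_k^\pm$. The other terms in (A.3) are dominated by two geometric series. Therefore

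$$\sum_k|\Gamma_k(z,x)|\le C\int|x-\xi|^{1-d}|f(\xi)|\,d\xi,$$

with $C$ independent of the chain. The right-hand side is finite q.e. by (P2). ∎
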